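# Random Ordering in Vecchia Approximations: Order-Optimal Accuracy without Greedy Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Vecchia approximation orders the $n$ observations of a Gaussian process and conditions each on at most $m$ earlier ones. How to choose the ordering and the conditioning sets has been debated since the method was introduced. We determine the best attainable order of accuracy for Matérn processes on $[0,1]^d$ with $\nu+d/2\notin\mathbb N$, for $m$ up to a power of $n$. Let $\beta=1+2\nu/d$. For *every* ordering and *every* choice of conditioning sets, the Kullback–Leibler divergence per site is at least of order $m^{-1-2\beta}$. A uniformly random ordering attains this bound when the conditioning sets are sampled at random from shrinking neighborhoods. Random ordering is also optimal among all orderings under nearest-neighbor conditioning. In both cases the classical coordinate ordering loses a factor of at least order $m^\beta$.

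## 1 Introduction

### 1.1 Vecchia Approximations of Gaussian Processes

Direct evaluation of the density of a Gaussian process (GP) at $n$ sites takes order $n^3$ operations. Vecchia (1988) proposed to order the sites, factor the density into conditionals, and keep at most $m$ predecessors in each conditional. This costs $O(nm^3)$ and yields a sparse inverse Cholesky factor. It is now a standard tool in spatial statistics and machine learning (Katzfuss and Guinness, 2021).

The accuracy depends on the ordering and on the conditioning sets. Vecchia sorted the sites by a coordinate and used nearest neighbors. Datta et al. (2016) reported that the ordering often matters little. Guinness (2018) found in experiments that it can matter greatly: both the greedy maximin ordering and a random ordering were far more accurate than sorting. Stein et al. (2004) found that some distant conditioning points can help.

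These findings leave a basic question. *What is the best accuracy over all $n!$ orderings and all conditioning sets, and does a simple rule attain it?* To our knowledge, no ordering has been proved optimal for these models.

### 1.2 Main Results

Our starting point is the work of Salgia et al. (2023) on Bayesian optimization. They replace greedy variance-based selection with non-adaptive random samples, drawn in batches that double while the domain shrinks. We apply this principle to both choices above. The sites are ordered at random, and each conditioning set consists of doubling batches drawn from neighborhoods that shrink to the site being predicted. We call the rule Random Ordering with Shrinking Exploration (ROSE).

The table shows our bounds on the divergence per site. The upper bounds omit a boundary term that vanishes as $n\to\infty$.

| Ordering | Nearest neighbors | Unrestricted conditioning sets |
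|---|---|---|
| Any | $\Omega(m^{-1-\beta})$ | $\Omega(m^{-1-2\beta})$ |
| Random | $O(m^{-1-\beta})$ | $O(m^{-1-2\beta})$, by ROSE |
| Coordinate | $\Omega(m^{-1})$ | $\Omega(m^{-1-\beta})$ |

For the exponential covariance in the plane, Vecchia's original rule cannot beat $m^{-1}$. Shuffling the sites gives $m^{-5/2}$, and ROSE gives the optimal $m^{-4}$.

The main difficulty is the first row. Under an arbitrary ordering, the predecessors of a site may leave holes of every size, and a single conditional may be approximated very well. We therefore charge the error to regions of space, and examine each region at its own stopping time.

### 1.3 Related Work

The closest guarantees are those of Schäfer et al. (2021a,b). For Green's functions of integer-order elliptic operators with Dirichlet boundary conditions, the maximin ordering with $m=O(\log^d(n/\epsilon))$ gives divergence at most $\epsilon$. They report apparently similar behavior for non-integer orders, which their theory does not cover. Kang et al. (2024) derive inferential consequences and conjecture that the same guidelines serve without boundary conditioning. Theorem 3.1 shows that, for non-integer order, bounded divergence requires $m\gtrsim n^{1/(1+2\beta)}$ under every ordering. Stein (2002) studied the underlying screening effect on lattices.

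Gramacy and Apley (2015) and Huan et al. (2023) select conditioning points by greedy variance reduction and improve on nearest neighbors empirically. The latter mention random sampling as one way to generate candidates. The idea of including distant points is due to Stein et al. (2004).

We borrow the design principle of Salgia et al. (2023), but not their concentration theorem, which assumes bounded eigenfunctions and loses logarithms. Our proofs use bounds for functions with scattered zeros (Narcowich et al., 2005) and the link between integration error and the distance function (Krieg and Sonnleitner, 2024). Lemma A.4 adapts to a nonlocal operator the cutoff arguments of Hangelbroek et al. (2012) and Målqvist and Peterseim (2014).

## 2 Problem Statement

### 2.1 The Matérn Kernel and its RKHS

Fix $d\ge1$ and $\nu,\kappa_0>0$, and put
$$s=\nu+d/2,\qquad \alpha=s+d/2,\qquad \beta=2s/d .$$
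**Throughout, $s\notin\mathbb N$.** This includes every half-integer $\nu$ in the plane. We consider the centered GP on $\mathbb R^d$ with spectral density $(2\pi)^{-d}(\kappa^2+|\xi|^2)^{-s}$, where $\kappa=\kappa_0$. Its reproducing kernel Hilbert space (RKHS) is $H=H^s(\mathbb R^d)$, with
$$\langle f,g\rangle=(2\pi)^{-d}\int(\kappa^2+|\xi|^2)^s\hat f\,\overline{\hat g}\,d\xi,\qquad \|f\|^2=\langle f,f\rangle .$$
Dilating space by $\lambda$ replaces $\kappa$ by $\kappa/\lambda$ and multiplies norms by $\lambda^{-\nu}$. It preserves ratios of conditional variances.

We write $\|\cdot\|_p$ for Lebesgue norms, $B(y,r)$ for the open ball, $Q(y,\ell)$ for the cube with center $y$ and side $\ell$, and $\varrho_Y(x)=\operatorname{dist}(x,Y)$. Fix a smooth radial nonincreasing $\chi$ that equals $1$ on $B(0,1)$ and $0$ outside $B(0,2)$. Let $\chi_{y,r}=\chi((\cdot-y)/r)$.

### 2.2 Problem Formulation

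Let $X\subset D=[0,1]^d$ consist of $n$ sites, ordered as $x_1,\dots,x_n$, and let $X_i=\{x_1,\dots,x_i\}$. Choose $S_i\subset X_{i-1}$ with $|S_i|\le m$. Let $\sigma^2(x\mid Y)$ be the variance at $x$ given noise-free values on $Y$. The divergence from the true law to its Vecchia approximation is
$$\mathrm{KL}=\frac12\sum_{i=1}^n\log\frac{\sigma^2(x_i\mid S_i)}{\sigma^2(x_i\mid X_{i-1})}.\tag{1}$$
By the chain rule, no law that factorizes over the same directed graph has smaller divergence. *Nearest-neighbor conditioning* takes the $\min(m,i-1)$ nearest predecessors, with ties broken by a fixed ranking of the sites.

**Assumption 2.1.** $\int_D\varrho_X^{2s}\le An^{-\beta}$ for a constant $A$.

**Assumption 2.2.** One of the following holds.

- **(G)** The sites are $n^{-1/d}/A$-separated and $\varrho_X\le An^{-1/d}$ on $D$, as for a regular grid.
- **(I)** The sites are independent and uniform on $D$.

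With a suitable constant, Assumption 2.1 holds under (G). It holds with probability at least $1/2$ under (I), because $\mathbb E\varrho_X(x)^{2s}=O(n^{-\beta})$ uniformly on $D$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\nu,\kappa_0,A$ unless stated otherwise.

### 2.3 Preliminaries on Conditional Variances

Let $V(Y)=\{f\in H:f|_Y=0\}$. Then $\sigma(x\mid Y)=\sup\{f(x):f\in V(Y),\|f\|\le1\}$. For closed $Y\not\ni x$, the maximizer $u_{x,Y}$ is the unit vector spanning $V(Y)\ominus V(Y\cup\{x\})$. For $S\subset Y$,
$$\Delta:=1-\frac{\sigma^2(x\mid Y)}{\sigma^2(x\mid S)}=\sup\big\{\langle u_{x,Y},g\rangle^2:\ g\in V(S\cup\{x\}),\ \|g\|\le1\big\}.\tag{2}$$
To see this, write $u_{x,Y}=cu_{x,S}+v$ with $v\in V(S\cup\{x\})$. Evaluation at $x$ gives $c=\sigma(x\mid Y)/\sigma(x\mid S)$, and $\|v\|^2=1-c^2$.

Put $u_i=u_{x_i,X_{i-1}}$, and let $\Delta_i$ be the quantity (2) for $S_i\subset X_{i-1}$. Then $(u_i)_{i>t}$ is an orthonormal basis of $V(X_t)\ominus V(X)$, and $\mathrm{KL}\ge\frac12\sum_i\Delta_i$.

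## 3 The Limits of Every Ordering

**Theorem 3.1.** Under Assumption 2.1 there are $c,n_0>0$ such that, for $n\ge n_0$, $1\le m\le\sqrt n$ and every ordering of $X$,
$$\mathrm{KL}\ge c\,n\,m^{-1-2\beta}\quad\text{for all conditioning sets},$$
$$\mathrm{KL}\ge c\,n\,m^{-1-\beta}\quad\text{for nearest-neighbor conditioning}.$$
If the sites are sorted by their first coordinate, both right-hand sides may be multiplied by $m^\beta$.

We outline the argument here and complete it in Appendix B.

*Proof sketch.* Dilate by $\lambda=n^{1/d}$. Fix $1\le R\le\lambda$ and $b=4^8d$. Measure the holes of a set $Y$, as seen from $y\in\lambda D$, by
$$G_y(Y)=\int_{\mathbb R^d}\varrho_Y^{2s}\,\theta_y^2,\qquad \theta_y(x)=(1+|x-y|/R)^{-2\alpha}.$$
Let $G_y^{\rm out}(Y)$ be the same integral over the complement of $B(y,bR)$.

Suppose that at some time this ball is well covered, while substantial holes remain outside it. The sites that later fill those holes depend on the values in the ball. That dependence is too diffuse for $m$ points to capture, as the following lemma shows.

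**Lemma 3.2.** There is a constant $A_0$ such that, for every $A'\ge1$, the following holds once $R^d/m$ is large enough in terms of $A'$. Suppose that, for some $t\ge1$,

1. $\int_{B(y,bR)}\varrho_{X_t}^{2s}+|X\cap B(y,bR)|\le A'R^d$;
2. $G_y^{\rm out}(X_t)\ge\max\{R^d,\ A_0G_y(X)\}$.

Then there are $f_i\in V(S_i\cup\{x_i\})$, vanishing outside $B(y,2R)$, with
$$\|f_i\|^2\lesssim m,\qquad \sum_i\langle u_i,f_i\rangle^2\gtrsim R^{-4s}G_y^{\rm out}(X_t).$$
For nearest-neighbor conditioning one can take $\|f_i\|^2\lesssim R^{-2\nu}$.

To find such a time, delete the sites in reverse order until $G_y$ first exceeds a large multiple of $R^d$. One deletion increases $G_y$ by at most a constant factor. Hence the lemma applies, at $y$ or at a nearby center. We take $R^d\asymp m$ and use (2) to add the contributions of order $n/m$ disjoint balls. ∎

## 4 The ROSE Algorithm

### 4.1 Random Ordering with Shrinking Exploration

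ROSE builds each conditioning set in epochs. In each epoch the candidate pool shrinks by a factor of four and the batch size doubles.

> **Algorithm 1: ROSE**
>
> 1. Order the sites uniformly at random. Set $a=\lfloor m/2\rfloor$ and $K=\lceil\log_4m\rceil$.
> 2. For each $i$, start from $S_i=\emptyset$. For $k=K,K-1,\dots,0$:
>    - let the pool be the $4^ka$ predecessors nearest to $x_i$;
>    - draw $\lfloor a/2^k\rfloor$ of them uniformly without replacement and add them to $S_i$.
>
> Whenever fewer points are available than requested, take them all.

We have $|S_i|\le2a\le m$, and the last epoch includes the $a$ nearest predecessors. The rule uses at most $2m^2$ neighbors per site and never evaluates the kernel.

### 4.2 Performance Analysis

Let $\epsilon_n=n^{-1}\sum_{i\le n}i^{-1/d}$. This is of order $n^{-1/d}$ for $d\ge2$, and $(\log n)/n$ for $d=1$.

**Theorem 4.1.** There is a constant $m_0$ with the following property. Let $n\ge16$. Assume (I) and $m\ge m_0$, or (G) and $m\ge m_0\log\log n$. Under a uniformly random ordering,
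$$\mathbb E\,\mathrm{KL}\lesssim n\,(m^{-1-2\beta}+\epsilon_n)\quad\text{for ROSE},$$
$$\mathbb E\,\mathrm{KL}\lesssim n\,(m^{-1-\beta}+\epsilon_n)\quad\text{for nearest-neighbor conditioning}.$$

Together with Theorem 3.1, this answers the question of Section 1.1.

**Corollary 4.2.** In the setting of Theorem 4.1, let $n$ be large and $m\le\epsilon_n^{-1/(1+2\beta)}$. Then
$$\mathbb E\min_{\text{orderings},\ (S_i)}\mathrm{KL}\ \asymp\ \mathbb E\,\mathrm{KL}_{\rm ROSE}\ \asymp\ n\,m^{-3-4\nu/d}.$$
Under nearest-neighbor conditioning with $m\le\epsilon_n^{-1/(1+\beta)}$, the best ordering and a random ordering both have expected divergence of order $n\,m^{-2-2\nu/d}$.

The proof of Theorem 4.1, in Appendix C, balances two effects. The squared influence of the sites at the scale of pool $k$ is of order $(4^km)^{-1-2\beta}$. Keeping a random fraction $8^{-k}$ of them costs a factor $8^{k\beta}$. The product decreases geometrically in $k$, as does the number of points spent.

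## 5 Conclusion

For fractional-order Matérn processes, in the ranges of Corollary 4.2, optimizing the ordering gains at most a constant factor over shuffling. Optimizing the conditioning sets likewise gains at most a constant factor over random exploration of shrinking neighborhoods. We do not determine these constants, or the optimal rate for larger $m$, where the boundary term dominates our upper bound. Integer $s$ and noisy observations are not covered.

## Appendix A: Auxiliary Lemmas

Constants in this appendix are independent of $\kappa>0$. Define the Slobodeckij seminorm by
$$|f|_Q^2=\sum_{|\gamma|=\lfloor s\rfloor}\int_Q\int_Q\frac{|\partial^\gamma f(x)-\partial^\gamma f(x')|^2}{|x-x'|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dx'.$$
We use three standard facts.

- **(F1)** $\|f\|^2\asymp|f|_{\mathbb R^d}^2+\kappa^{2s}\|f\|_2^2$. Hence $\sum_j|f|_{Q_j}^2\lesssim N\|f\|^2$ if the cubes $Q_j$ overlap at most $N$ times. Likewise $\|\sum f_j\|^2\lesssim N\sum\|f_j\|^2$ if the supports overlap at most $N$ times.
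- **(F2)** On a cube $Q$ of side $\ell$, some polynomial $p$ of degree at most $\lfloor s\rfloor$ satisfies $\sup_Q|f-p|\lesssim\ell^\nu|f|_Q$ (Dupont and Scott, 1980, with the Sobolev embedding).
- **(F3)** If a fixed smooth cutoff $\phi$ is dilated to have support inside $Q$, then $|\phi f|_{\mathbb R^d}\lesssim|f|_Q+\ell^{-s}\|f\|_{L^2(Q)}$.

We also fix a smooth partition of unity $\phi_z=\phi_0(\cdot-z)$, $z\in\mathbb Z^d$, with $\phi_z$ supported inside $Q(z,2)$.

### A.1 Functions with scattered zeros

Say that $Y$ *fills* $Q$ if it meets the interior of each of the $q^d$ congruent subcubes of $Q$. Fix $q=q(d,s)\ge2$ so large that this implies $\sup_Q|p|\le2\sup_{Y\cap Q}|p|$ for polynomials of degree at most $\lfloor s\rfloor$. This is possible by Markov's polynomial inequality. An unfilled cube of side $\ell$ satisfies $\int_Q\varrho_Y^{2s}\gtrsim\ell^{2\alpha}$.

**Lemma A.1.** Let $Y$ fill $Q=Q(y,\ell)$ and let $f\in V(Y)$. Then:

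- (a) $\sup_Q|f|\lesssim\ell^\nu|f|_Q$;
- (b) $|f(x)|\lesssim\ell^\nu(1+|x-y|/\ell)^{2\nu}\|f\|$ for all $x$;
- (c) if $Y$ is finite, $\int_Q|f|\lesssim(\int_Q\varrho_Y^{2s})^{1/2}|f|_Q$.

*Proof.* Part (a) follows from (F2) and the choice of $q$.

For (b), split $f$ at frequency $1/r$. By Cauchy–Schwarz, the high part is $O(r^\nu\|f\|)$. The derivatives of order $\lfloor\nu\rfloor+1$ of the low part are $O(r^{\nu-\lfloor\nu\rfloor-1}\|f\|)$. So for every $f\in H$ and $r>0$, Taylor's theorem gives a polynomial $p$ with
$$\deg p\le\lfloor\nu\rfloor,\qquad \sup_{B(y,r)}|f-p|\lesssim r^\nu\|f\|.\tag{3}$$
Take $r=\sqrt d\,\ell+|x-y|$. Then $|p|\lesssim r^\nu\|f\|$ on $Y\cap Q$, hence on $Q$. Therefore $|p(x)|\lesssim(r/\ell)^\nu r^\nu\|f\|$.

For (c), subdivide $Q$ dyadically, stopping at a cube when one of its children is unfilled. The process terminates because $Y$ is finite. Each final cube $Q'$ is filled, and its side satisfies $\ell'^{2\alpha}\lesssim\int_{Q'}\varrho_Y^{2s}$. By (a), $\int_{Q'}|f|\lesssim\ell'^\alpha|f|_{Q'}$. Sum using Cauchy–Schwarz. ∎

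Under the same hypotheses, (b), (F1) and (F3) give
$$\int\frac{|f(x)|\,dx}{(\ell+|x-y|)^{2\alpha}}\lesssim\ell^{-\alpha}\|f\|,\qquad \|\chi_{y',r}f\|\lesssim\|f\|\quad(r\asymp\ell,\ |y-y'|\lesssim\ell).\tag{4}$$
Next, let $f\in V(Y)$ vanish outside $B(y,r)$, and let $\varrho_Y\le h$ on $B(y,2r)$ with $h/r$ small. Applying (a) on a tiling by cubes of side $3qh$ gives
$$\|f\|_2\lesssim h^s\|f\|,\qquad \|f\|_1\lesssim r^{d/2}h^s\|f\|.\tag{5}$$

### A.2 The nonlocal part of the inner product

**Lemma A.2.** If $f,g\in H$ have supports at positive distance, then $\langle f,g\rangle=\iint J(x-x')f(x)g(x')\,dx\,dx'$. The kernel $J$ has constant sign, and
$$|\partial^\gamma J(x)|\lesssim_\gamma|x|^{-2\alpha-|\gamma|},\qquad |J(x)|\gtrsim e^{-2\kappa^2|x|^2}|x|^{-2\alpha}.$$

*Proof.* For $s\notin\mathbb N$ and $\mu>0$,
$$\mu^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-t\mu}-\sum_{j\le\lfloor s\rfloor}\frac{(-t\mu)^j}{j!}\Big)\frac{dt}{t^{1+s}},$$
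and the integrand has constant sign. Insert $\mu=\kappa^2+|\xi|^2$ and apply Fubini's theorem. The polynomial terms are differential operators and contribute zero. What remains has kernel
$$J(x)=\frac1{\Gamma(-s)}\int_0^\infty(4\pi t)^{-d/2}e^{-|x|^2/(4t)-\kappa^2t}\,\frac{dt}{t^{1+s}}.$$
For the upper bounds, differentiate and use $e^{-\kappa^2t}\le1$. For the lower bound, keep only $|x|^2\le t\le2|x|^2$. ∎

### A.3 An interior estimate

**Lemma A.3.** Fix a bounded open set $U$ and $\eta\in C_c^\infty(U)$. Let $f\in V(Y)$ satisfy $|\langle f,v\rangle|\le\omega\|v\|$ for all $v\in V(Y)$ supported in $y+rU$. Then
$$\|\eta((\cdot-y)/r)f\|\lesssim_{U,\eta}\omega+r^{-s}\|f\|_2 .$$

*Proof.* We use the iteration of Giaquinta and Giusti (1982). By scaling, let $y=0$ and $r=1$. Choose $\eta_0=\eta$ and $\eta_j\in C_c^\infty(U)$ with $|\partial^\gamma\eta_j|\lesssim2^{j|\gamma|}$, such that $\eta_{j+1}=1$ within distance $c2^{-j}$ of $\operatorname{supp}\eta_j$.

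Let $\Lambda$ be the Fourier multiplier $(\kappa^2+|\xi|^2)^{s/2}$. For $p,p'\ge0$ and $0<\varepsilon\le1$,
$$|p^s-p'^s|\lesssim\varepsilon p'^s+\varepsilon^{-s}|p-p'|^s,$$
as one sees by distinguishing whether $|p-p'|\le\varepsilon p'$. The function $(\kappa^2+|\xi|^2)^{1/2}$ is 1-Lipschitz, and $\int|\hat\eta_j|(1+|\xi|^s)\le C^{j+1}$. Young's inequality therefore gives
$$\|[\Lambda,\eta_j]g\|_2\le C^{j+1}\big(\varepsilon\|g\|+\varepsilon^{-s}\|g\|_2\big).\tag{6}$$

Put $f_j=\eta_jf$, $a_j=\|f_j\|$ and $M=\omega+\|f\|_2$. Then
$$a_j^2=\big(\langle\eta_jf_{j+1},f_j\rangle-\langle f_{j+1},\eta_jf_j\rangle\big)+\langle f,\eta_jf_j\rangle-\langle f-f_{j+1},\eta_jf_j\rangle .$$
The bracket equals $([\Lambda,\eta_j]f_{j+1},\Lambda f_j)_{L^2}-(\Lambda f_{j+1},[\Lambda,\eta_j]f_j)_{L^2}$, to which (6) applies. The next term is at most $\omega C^{j+1}(a_j+\|f\|_2)$ in absolute value, by hypothesis and (6). The last is at most $C^{j+1}\|f\|_2^2$, by Lemma A.2. So, for a constant $C_1\ge1$,
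$$a_j^2\le C_1^{j+1}\big(\varepsilon a_ja_{j+1}+\varepsilon^{-s}M(a_j+a_{j+1}+M)\big),\qquad a_j\le C_1^{j+1}(\|f\|+\|f\|_2).$$
Take $\varepsilon=\vartheta^2C_1^{-j-1}$ with $\vartheta=C_1^{-1-s}/4$. The arithmetic–geometric mean inequality gives $a_j\le2\vartheta a_{j+1}+C\,C_1^{(1+s)j}M$. Iterating yields $a_0\lesssim M$. ∎

### A.4 Decay of minimum-norm interpolants

Let $\delta=\delta(d,s)>0$ be small and $r_k=4^kL$. Call $Y$ *$(L,N)$-regular at $z$* if $\varrho_Y\le\delta2^kL$ on $B(z,16r_k)$ for all integers $0\le k\le N$. Note that $(L,\infty)$-regularity implies $(4L,\infty)$-regularity.

**Lemma A.4.** Let $Y$ be $(L,N)$-regular at $z$. Let $w\perp V(Y)$ vanish on $Y\setminus B(z,L)$, with $\|w\|=1$. For $k\le N$:

- (a) $\|(1-\chi_{z,r_k})w\|\lesssim4^{-k\alpha}$ and $\|\chi_{z,r_k}w\|_1\lesssim L^\alpha$;
- (b) $|\langle w,\psi\rangle|\lesssim4^{-k\alpha}\|\psi\|$ if $\psi$ vanishes on $B(z,4r_k)$;
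- (c) if $N=\infty$ and $(w',z')$ satisfies the same hypotheses, then $|\langle w,w'\rangle|\lesssim(L/|z-z'|)^{2\alpha}$.

*Proof.* Scale so that $L=1$ and $z=0$. Write $\chi_k=\chi_{0,r_k}$, $\delta_k=\delta2^{-k}$, and
$$t_k=(1-\chi_k)w,\quad w_k=(\chi_k-\chi_{k-1})w,\quad T_k=r_k^\alpha\|t_k\|,\quad E_k=r_k^\alpha\|w_k\|,\quad \mu_k=\|\chi_kw\|_1 .$$
Both $t_k$ and $w_k$ lie in $V(Y)$. The set $Y\setminus B(0,1)$ fills $Q(3e_1,d^{-1/2})$. So Lemma A.1(b) and (4) bound $T_0,T_1,\mu_0,\mu_1$.

Let $2\le k\le N$ and $f=\chi_{k+1}t_{k-2}$, so that $w=\chi_{k-2}w+f+t_{k+1}$. Since $t_{k-2}$ vanishes on $B(0,r_{k-2})$, (4) gives $\|f\|+\|t_{k+1}\|\lesssim\|t_{k-2}\|$.

Let $v\in V(Y)$ be supported in $\{r_k/6<|x|<3r_k\}$. Then $\langle w,v\rangle=0$, so Lemma A.2, (4) and (5) give
$$|\langle f,v\rangle|\lesssim r_k^{-2\alpha}(\mu_{k-2}+T_{k-2})\|v\|_1\lesssim\delta_k^sr_k^{-\alpha}(\mu_{k-2}+T_{k-2})\|v\|.$$
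Also $r_k^{-s}\|f\|_2\lesssim\delta_k^s\|f\|$ by (5). Lemma A.3 now yields the first of the inequalities
$$E_k\le C\delta_k^s(T_{k-2}+\mu_{k-2}),\qquad T_k\le E_k+C\mu_{k-1},\qquad \mu_k\le\mu_{k-1}+C\delta_k^sE_k .$$
The second follows from $\|t_k\|^2=-\langle w_k,t_k\rangle-\langle\chi_{k-1}w,t_k\rangle$, Lemma A.2 and (4). The third follows from (5).

Take $C\ge1$ to bound the initial values as well. It does not depend on $\delta$. For small $\delta$, induction gives $E_k\le1$, $T_k\le3C^2$ and $\mu_k\le C+C\sum_j\delta_j^s\le2C$. This proves (a).

For (b), split $w=\chi_kw+t_k$ and use (a), Lemma A.2 and (4).

For (c), we may assume $r=|z-z'|>32$. Choose $r/32<r_k\le r/8$, and split $w'$ in the same way around $z'$. Both tails lie in $V(Y)$, so
$$\langle w,w'\rangle=\langle w-t_k,\,w'-t_k'\rangle-\langle t_k,t_k'\rangle .$$
Each term is $O(r^{-2\alpha})$ by (a) and Lemma A.2. ∎

## Appendix B: Proof of Theorem 3.1

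We work after dilation by $\lambda=n^{1/d}$, so $\kappa=\kappa_0/\lambda$. We first deduce the theorem from Lemma 3.2. Put $R^d=A_3m$, where the large constant $A_3$ is chosen after all the others, and then let $n$ be large.

**Good centers.** There are $\asymp n/R^d$ points $y\in4bR\,\mathbb Z^d\cap\lambda[\frac14,\frac34]^d$. Pair each with $y'=y+2bRe_1$. The balls of radius $bR$ around all these points are disjoint.

Since $m\le\sqrt n$, the exterior of $\lambda D$ contributes $O(R^{4\alpha}\lambda^{-2\alpha})=o(R^d)$ to $G_y(X)$. Also $\sum_y\theta_y^2\lesssim1$. So Assumption 2.1 gives $\sum_yG_y(X)\lesssim n$. By Markov's inequality and $\theta_y\asymp\theta_{y'}$, at least half of the pairs satisfy
$$G_y(X)+|X\cap B(y,bR)|\le A_1R^d$$
at both of their points, with $A_1$ independent of $A_3$. Call these pairs good.

**The stopping time.** Fix a good pair and a large constant $A_2>A_1$. For large $R$ we have $G_y(X_1)\gtrsim R^{2\alpha}$, which exceeds $A_2R^d$. So there is a largest $t$ with $G_y(X_t)>A_2R^d$, and $t<n$. We claim that
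$$G_y(X_t)\lesssim G_y(X_{t+1})\le A_2R^d.\tag{7}$$

Let $p=x_{t+1}$ and $\rho=\varrho_{X_t}(p)$. For large $R$, the second inequality in (7) forces two points of $X_{t+1}$ into $B(y,R)$. Hence $\rho\le R+|p-y|$, and $\theta_y\asymp\theta_y(p)$ on $B(p,\rho/2)$. On that ball $\varrho_{X_{t+1}}(x)=|x-p|$ and $\varrho_{X_t}\asymp\rho$, so it contributes $\asymp\rho^{2\alpha}\theta_y(p)^2$ to both integrals. Outside it, $\varrho_{X_t}\le3\varrho_{X_{t+1}}$. This proves (7).

Every point lies outside $B(y,bR)$ or outside $B(y',bR)$. Therefore
$$G_y^{\rm out}(X_t)+G_{y'}^{\rm out}(X_t)\gtrsim A_2R^d.$$
For $A_2$ large in terms of $A_0$ and $A_1$, hypothesis 2 of Lemma 3.2 holds at $y$ or at $y'$. By (7), hypothesis 1 holds there with $A'\lesssim A_2$.

**Summation.** We obtain functions $f_{i,y}$ at $\asymp n/m$ centers. They satisfy $\|f_{i,y}\|^2\lesssim E$, where $E=m$ in general and $E=m^{1-\beta}$ for nearest neighbors. For fixed $i$ their supports are disjoint. Testing (2) with $\sum_y\langle u_i,f_{i,y}\rangle f_{i,y}$ and using (F1) gives $\sum_y\langle u_i,f_{i,y}\rangle^2\lesssim E\Delta_i$. Hence
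$$\mathrm{KL}\gtrsim\frac1E\cdot\frac nm\cdot m^{-2\beta}\cdot m,\tag{8}$$
where the last factor is the lower bound on $G^{\rm out}$. This gives both general bounds.

**Coordinate ordering.** At a good $y$, let $X_t$ consist of the sites whose first coordinate exceeds that of $y$ by at most $2bR$. For large $R$ we have $\varrho_X\le R$ on $B(y,bR)$. So $\varrho_{X_t}=\varrho_X$ there, and hypothesis 1 holds. On $B(y+3bRe_1,R)$ we have $\varrho_{X_t}\ge R$. Thus $G_y^{\rm out}(X_t)\gtrsim R^{2\alpha}$, hypothesis 2 holds, and the last factor in (8) becomes $m^{1+\beta}$. ∎

### B.1 A weighted integration bound

**Lemma B.1.** If a finite set $Y$ fills the $2^d$ cubes of side $R$ that make up $Q(y,2R)$, then
$$\int|f|\,\theta_y\lesssim G_y(Y)^{1/2}\|f\|\qquad(f\in V(Y)).$$

*Proof.* Call these cubes the tiles of level $0$. For $j\ge1$, tile $Q(y,2^{j+1}R)\setminus Q(y,2^jR)$ by cubes of side $2^{j-1}R$. On each tile, $\theta_y$ is comparable to a constant.

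Let $j\ge1$ be the first level with an unfilled tile, and put $r=2^jR$. On the lower levels, apply Lemma A.1(c) and Cauchy–Schwarz. By (4) for a tile of level $j-1$, the rest of the integral is $O(R^{2\alpha}r^{-\alpha}\|f\|)$. The unfilled tile shows that $G_y(Y)\gtrsim r^{2\alpha}(R/r)^{4\alpha}=(R^{2\alpha}r^{-\alpha})^2$. ∎

### B.2 Proof of Lemma 3.2

Write $G=G_y^{\rm out}(X_t)$, $\varrho=\varrho_{X_t}$ and $\Phi=\chi_{y,R}$. The hypotheses give $G_y(X_t)\le(1+A')G$. Let $h$ be the supremum of $\varrho$ on $B(y,bR/2)$. Hypothesis 1 gives $h^{2s}\min(h,R)^d\lesssim A'R^d$. So for large $R$,
$$h^{2\alpha}\lesssim A'R^d,\qquad h\le R^{1/2}.\tag{9}$$
In particular, $X_t$ fills every cube of side $R$ that meets $B(y,bR/4)$.

We have $|\Lambda^2\Phi|\lesssim R^{-2s}\theta_y$, by Fourier inversion on $B(y,3R)$ and by Lemma A.2 elsewhere. Since $\langle f,\Phi\rangle=\int f\,\Lambda^2\Phi$, Lemma B.1 gives
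$$|\langle f,\Phi\rangle|\lesssim R^{-2s}G_y(Y)^{1/2}\|f\|\qquad(f\in V(Y),\ Y=X_t\text{ or }X).\tag{10}$$

**Step 1: a test function in the holes.** Constants in this step do not depend on $A'$. For $|x-y|>2\sqrt d\lambda$ we have $\varrho\le2\varrho_X$. If $A_0$ is large, at least half of $G$ therefore comes from $\Omega=\{bR\le|x-y|\le2\sqrt d\lambda\}$. On $\Omega$ we have $\varrho(x)\le2|x-y|$.

By Vitali's lemma, there are $p_j\in\Omega$, with $\varrho_j=\varrho(p_j)>0$, such that the balls $B(p_j,\varrho_j/100)$ are disjoint and their fivefold enlargements cover $\Omega\setminus X_t$. On each enlargement, $\varrho$ and $\theta_y$ are comparable to their values at $p_j$. So a finite subfamily satisfies $\Sigma:=\sum_j\varrho_j^{2\alpha}\theta_y(p_j)^2\gtrsim G$. Put
$$\psi_0=\sum_j\theta_y(p_j)\,\varrho_j^{2s}\,\chi_{p_j,\varrho_j/400},\qquad \psi=\psi_0/\|\psi_0\|.$$
Then $\int\psi_0\theta_y\gtrsim\Sigma$. Also $\|\psi_0\|^2\lesssim\Sigma$, by (F1) and $\kappa\varrho_j\lesssim1$.

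The function $\psi\in V(X_t)$ is nonnegative, vanishes on $B(y,bR/2)$, and is supported within distance $O(1/\kappa)$ of $y$. Since $J$ has constant sign,
$$|\langle\psi,\Phi\rangle|\gtrsim R^{-2s}\int\psi\,\theta_y\gtrsim R^{-2s}G^{1/2}.$$
Expand $\psi=\psi'+\sum_{i>t}\langle\psi,u_i\rangle u_i$ with $\psi'\in V(X)$. By (10), $|\langle\psi',\Phi\rangle|\lesssim R^{-2s}(G/A_0)^{1/2}$. Fixing $A_0$ large, we obtain
$$\Big|\sum_{i>t}\langle\psi,u_i\rangle\langle u_i,\Phi\rangle\Big|\gtrsim R^{-2s}G^{1/2}.\tag{11}$$

**Step 2: nearby sites are negligible.** From here on, constants in upper bounds may depend on $A'$. Call $i>t$ *near* if $x_i\in B(y,bR/4)$, and *far* otherwise.

For near $i$, apply Lemma A.4(b) with $Y=X_i$, $z=x_i$, $L=h/\delta$, and the largest $N$ with $16\cdot4^NL\le R$. By (9),
$$\langle\psi,u_i\rangle^2\lesssim(h/R)^{2\alpha}\lesssim R^{-2s}.$$
There are at most $A'R^d$ near sites. By (10) and Bessel's inequality, $\sum_{i>t}\langle u_i,\Phi\rangle^2\lesssim R^{-4s}G$. So the near terms in (11) total $O(R^{-\nu})\,R^{-2s}G^{1/2}$. For large $R$, Cauchy–Schwarz on the remaining terms gives
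$$\sum_{i\text{ far}}\langle u_i,\Phi\rangle^2\gtrsim R^{-4s}G.\tag{12}$$

**Step 3: the dependence of far sites is diffuse.** For $1\le j\le6$, put $r_j=4^jR$ and $\zeta_j=\chi_{y,r_j}$. On $B(y,3r_j/4)$ define $F_{i,j}=J*((1-\zeta_j)u_i)$, and let $F_i=\max_j\sup|F_{i,j}|$.

For each $x$ in that ball and $|\gamma|\le d$, the number $R^{|\gamma|}\partial^\gamma F_{i,j}(x)$ is the value at $u_i$ of a linear functional that does not depend on $i$. By Lemmas A.2 and B.1, its norm on $V(X_t)$ is $O(R^{-2\alpha}G^{1/2})$. Apply Bessel's inequality, integrate in $x$, and use the Sobolev embedding on the ball. This gives
$$\sum_{i>t}F_i^2\lesssim R^{-4\alpha}G.\tag{13}$$

Let $i$ be far and $j\le5$. Then $\zeta_{j+1}u_i\in V(X_i)$. For $v\in V(X_i)$ supported in $B(y,3r_j)$ we have $\langle u_i,v\rangle=0$. By Lemma A.1(c) and hypothesis 1,
$$|\langle\zeta_{j+1}u_i,v\rangle|\le F_i\|v\|_1\lesssim R^{d/2}F_i\|v\|.$$
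Lemma A.3 now gives
$$\|\zeta_ju_i\|\lesssim R^{d/2}F_i+R^{-s}\|\zeta_{j+1}u_i\|_2 .$$
For $j\le4$, bound the last norm by (5). Since $(h/R)^{4s}\le R^{-2s}$, chaining the five inequalities yields
$$\|\zeta_1u_i\|\lesssim R^{d/2}F_i+R^{-3s}\|\zeta_6u_i\|_2 .$$
On the support of $\zeta_6$ we have $\sum_{i>t}u_i(x)^2\le\sigma^2(x\mid X_t)\lesssim R^{2\nu}$. So $\sum_{i>t}\|\zeta_6u_i\|_2^2\lesssim R^{2s}$. With (13) and $G\ge R^d$, this gives
$$\sum_{i\text{ far}}\|\zeta_1u_i\|^2\lesssim R^{d-4\alpha}G+R^{-4s}\lesssim R^{-d-4s}G.\tag{14}$$

**Step 4: removing the conditioning points.** For far $i$, let $g_i$ be the sum of $\phi_z\Phi$ over those $z$ for which $Q(z,2)$ meets $S_i$. Put $f_i=\Phi-g_i$ for far $i$, and $f_i=0$ for all other $i$. Then $f_i\in V(S_i\cup\{x_i\})$. Moreover $\|g_i\|^2+\|g_i\|_1\lesssim m$ and $\|\Phi\|^2\lesssim R^{-2\nu}$.

Since $\langle u_i,g_i\rangle=\langle\zeta_1u_i,g_i\rangle+\int F_{i,1}g_i$, estimates (13) and (14) give
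$$\sum_{i\text{ far}}\langle u_i,g_i\rangle^2\lesssim\Big(\frac m{R^d}+\frac{m^2}{R^{2d}}\Big)R^{-4s}G .$$
For $R^d/m$ large, comparison with (12) proves the first assertion.

For nearest neighbors, let $p$ be the point at distance $4R$ from $y$ on the segment from $y$ to a far site $x_i$. By hypothesis 1 and Markov's inequality, half of $B(p,R/2)$ lies within bounded distance of $X_t$. So $B(p,R)$ contains at least $c(A')R^d\ge m$ predecessors of $x_i$. All of them are strictly closer to $x_i$ than the support of $\Phi$ is. Hence $\Phi$ vanishes on $S_i$, and we may take $f_i=\Phi$ for far $i$. ∎

## Appendix C: Proof of Theorem 4.1

The first term of (1) is zero. Fix $i\ge2$ and condition on $x_i$. Move $x_i$ to the origin and dilate by $\lambda=i^{1/d}$. Let $D'$ be the resulting cube, $P$ the predecessors, $S=S_i$, and $\tau=\operatorname{dist}(0,\partial D')$. Norms $\|\cdot\|_{L^p}$ below refer to the remaining randomness.

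Under (I), $P$ is an independent uniform sample. Under (G), it is a uniform sample without replacement from the other sites. In both cases:

- the mean of $|P\cap B(0,r)|$ is $O(r^d)$;
- the mean of $|P\cap E|$ is $\asymp|E|$ for every ball or cube $E\subset D'$ whose volume $|E|$ exceeds a constant;
- these counts are binomial or hypergeometric, so Chernoff's bounds apply.

Let $Y$ be the union of $P$ and the points of $\mathbb Z^d$ at sup-distance greater than $1$ from $D'$. A cube of side $\ell>4$ either contains such a lattice point or has a subcube of side $\ell-4$ in $D'$. So for every cube $E\subset\mathbb R^d$,
$$\mathbb P(Y\cap E=\emptyset)\lesssim e^{-c|E|}.\tag{15}$$
Put $u=u_{0,Y}$, and define $\Delta$ by (2) for $S\subset Y$. Since $P\subset Y$, the $i$th logarithm in (1) is at most $\Xi=-\log(1-\Delta)$.

### C.1 The influence of a unit cube

For $z\in\mathbb Z^d$, let $M_z$ be the least power of four $L>\sqrt d$ such that $Y$ is $(L,\infty)$-regular at $z$. If regularity fails at level $k$, then one of $O(2^{kd})$ fixed cubes of side $\asymp2^kL$ is empty. By (15), every moment of $M_z$ is bounded uniformly in $z$.

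Replacing $\phi_zg$ by its projection onto $V(Y\cup\{0\})^\perp$ preserves its values on $Y\cup\{0\}$ and its inner product with $u$. So Lemma A.4(c) gives, for $z\ne0$,
$$|\langle u,\phi_zg\rangle|\lesssim W_z\|\phi_zg\|,\qquad W_z=(M_0+M_z)^{2\alpha}|z|^{-2\alpha}.$$

Let $g\in V(S\cup\{0\})$ with $\|g\|\le1$. The series $\sum_z\phi_zg$ converges to $g$ in $H$ by (F1) and (F3). Suppose that $S\supset Y\cap B(0,\rho)$ with $\rho$ large. Then $\phi_zg\in V(Y\cup\{0\})$ for $|z|\le\rho/2$, and so
$$|\langle u,g\rangle|\lesssim\sum_{|z|>\rho/2}W_z\|\phi_zg\|.\tag{16}$$
If $S$ fills a cube centered at $0$ of side $\asymp r\ge1$, then (F3) and Lemma A.1(b) give
$$\sum_{|z|>r/2}W_z\|\phi_zg\|\lesssim U(r):=r^{-\nu}\sum_{|z|>r/2}W_z|z|^{2\nu},\qquad \|U(r)\|_{L^4}\lesssim r^{-\alpha}.\tag{17}$$

### C.2 Nearest neighbors

Under both rules, $S$ contains the $\lfloor m/2\rfloor$ nearest predecessors, or all of them. Take $\rho=\min(\tau,cm^{1/d})$ with $c$ small. Outside an event of probability $O(e^{-c'\rho^d})$, the set $S$ contains $Y\cap B(0,\rho)$ and fills $Q(0,\rho/\sqrt d)$. Since $\Delta\le1$, equations (2), (16) and (17) give
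$$\|\Delta\|_{L^2}\lesssim m^{-1-\beta}+(1+\tau)^{-2\alpha}.\tag{18}$$

### C.3 Shrinking exploration

We show that ROSE satisfies
$$\|\Delta\|_{L^2}\lesssim m^{-1-2\beta}+(1+\tau)^{-2\alpha}.\tag{19}$$
Let $\rho_k=c_*(4^km)^{1/d}$ and $\bar\rho_k=C_*(4^km)^{1/d}$, with $c_*$ small and $C_*$ large. If $\tau<\bar\rho_0$, then (18) suffices. Otherwise let $K'\le K$ be the largest index with $\bar\rho_{K'}\le\tau$.

Let $\mathcal E$ be the event that, for all $k\le K'$, the $(4^ka+1)$th nearest predecessor lies at distance between $\rho_k$ and $\bar\rho_k$. It fails with probability $O(e^{-cm})$. On $\mathcal E$ we have $S\supset Y\cap B(0,\rho_0)$.

Given that predecessor, batch $k$ is a uniform sample of size $\asymp m2^{-k}$. It is drawn from the ball the predecessor determines under (I), and from the sites ranked nearer than it under (G). Hence, with $h_k=8^{k/d}$, every cube $E\subset B(0,\rho_k)$ satisfies
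$$\mathbb P(\mathcal E,\ S\cap E=\emptyset)\lesssim\exp(-c|E|/h_k^d).\tag{20}$$

Let $\bar p_k$ be the largest power of two with $\sqrt d\,\bar p_kh_k<\rho_k$. Then $\bar p_k^d\gtrsim m2^{-k}\gtrsim\sqrt m$. Let $\mathcal E'\subset\mathcal E$ be the event that $S$ also fills $Q(z,\bar p_kh_k)$ for all $k\le K'$ and all $z\in\mathbb Z^d$ with $|z|\le\rho_k/2$. By (20), it fails with probability $O(m^2e^{-c\sqrt m})$.

Fix $1\le k\le K'$ and let $Z_k=\{z\in\mathbb Z^d:\rho_{k-1}/2<|z|\le\rho_k/2\}$. On $\mathcal E'$, for $z\in Z_k$, let $p_z\in\{2,4,\dots,\bar p_k\}$ be the least value for which $S$ fills $Q_z^*=Q(z,p_zh_k)$. By (20), every moment of $p_z1_{\mathcal E'}$ is bounded. By (F3) and Lemma A.1(a),
$$\|\phi_zg\|\lesssim(p_zh_k)^\nu|g|_{Q_z^*}.$$
The cubes with $p_z=p$ overlap $O((ph_k)^d)$ times. Summing over dyadic $p$ gives
$$\sum_{z\in Z_k}p_z^{-1}(p_zh_k)^{-d}|g|_{Q_z^*}^2\lesssim1 .$$
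So by Cauchy–Schwarz, uniformly in $g$,
$$\sum_{z\in Z_k}W_z\|\phi_zg\|\lesssim U_k:=\Big(h_k^{2s}\sum_{z\in Z_k}W_z^2\,p_z^{2s+1}\Big)^{1/2}.$$
Minkowski's and Hölder's inequalities give
$$\|U_k^21_{\mathcal E'}\|_{L^2}\lesssim h_k^{2s}\rho_k^{d-4\alpha}\asymp m^{-1-2\beta}\,2^{-k(2+\beta)}.$$

On $\mathcal E'$, (16) and (17) give $\sqrt\Delta\lesssim\sum_kU_k+U(\rho_{K'})$. Therefore $\|\Delta\|_{L^2}\lesssim m^{-1-2\beta}+\rho_{K'}^{-2\alpha}$. If $K'=K$, the last term is $O(m^{-2-2\beta})$. Otherwise $\rho_{K'}\asymp\tau$. This proves (19).

### C.4 From relative variance to divergence

The inequality $1+\Xi\le e^\Xi$ gives $\Xi\le\Delta(1+\Xi)$. So $\mathbb E\,\Xi\lesssim\|\Delta\|_{L^2}$ once we show that $\|\Xi\|_{L^2}\lesssim1$.

A bump function shows that $\sigma(0\mid Y)\gtrsim\min(1,\varrho_Y(0))^\nu$. Moreover $\mathbb P(\varrho_Y(0)<r)\lesssim r^d$. Thus $\log^+(1/\sigma(0\mid Y))$ is bounded in $L^2$. It remains to bound $\log^+\sigma(0\mid S)$. We always have $\sigma(0\mid S)\lesssim\kappa^{-\nu}\lesssim\lambda^\nu$.

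*Case (G).* Let $\ell_0=\lfloor\min(\lambda,cm^{1/d})\rfloor$. For each integer $1\le\ell\le\ell_0$, fix a cube of side $\ell$ in $D'$ that contains $0$. Except with probability $O(e^{-cm})$, the set $S$ contains all predecessors in these cubes. The cube of side $\ell$ is filled by $P$ except with probability $O(e^{-c\ell^d})$. When $S$ fills it, $\sigma(0\mid S)\lesssim\ell^\nu$. Using the smallest filled cube, we get
$$\|\log^+\sigma(0\mid S)\|_{L^2}\lesssim1+(e^{-cm}+e^{-ci})\log i .$$
This is bounded because $m\ge m_0\log\log n$.

*Case (I).* Let $n_\nu$ be the dimension of the polynomials of degree at most $\lfloor\nu\rfloor$. We may assume $i>n_\nu+1$, since otherwise $\lambda$ is bounded. Let $r$ be the distance to the $(n_\nu+1)$th nearest predecessor. It has bounded second moment.

Given $r$, the $n_\nu$ nearer points, randomly labeled and divided by $r$, are independent with bounded densities on the unit ball. Let $\mathcal V$ be their Vandermonde determinant. By (3) and Cramer's rule, $\sigma(0\mid S)\lesssim r^\nu/|\mathcal V|$. The logarithm of the absolute value of a nonzero polynomial is locally square integrable, so the required bound follows.

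Finally, we average over $x_i$. Under either design, $\mathbb P(\tau\le r)\lesssim r\,i^{-1/d}$ for $r\ge1$. Since $2\alpha>1$, this gives $\mathbb E(1+\tau)^{-2\alpha}\lesssim i^{-1/d}$. Summing (18) and (19) over $i$ proves the two bounds of Theorem 4.1. ∎
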